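# A sparsity–query trade-off for approximate solutions of monotone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Thresholding projection methods seek sparse solutions of a linear complementarity problem (LCP) by means of products with its matrix. We study how sparse the output of any such method can be. Consider monotone LCPs of order $n$ with data in $[-1,1]$ that have a solution with at most $s$ nonzero entries and $\ell_1$ norm at most one. Already for $s=1$, a randomized algorithm that reaches residual $\epsilon\le 1/2$ with $T$ products by the matrix and its transpose must, in the worst case, output $\Omega(\min\{1/\epsilon,\ n/(T\log^2 n)\})$ nonzero entries. The hard matrices are skew-symmetric, and a dense exact solution is known in advance. It follows that approximating the $\ell_{1/2}$ regularized model with parameter $\lambda\le n^{-4}$ within a factor $\rho$ takes $\Omega(n/(\rho^2\log^2 n))$ products. We also give an algorithm that matches the sparsity bound up to a factor polynomial in $s\log(n/\epsilon)$, for $T$ between a constant times $s^2\log^4(n/\epsilon)$ and $n$. Its arithmetic cost is $(n/\epsilon)^{O(s)}$.

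**Keywords** Linear complementarity problems · Sparse solutions · $\ell_{1/2}$ regularization · Matrix–vector products · Lower bounds

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(x)=Mx+q$. The linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

We write SOL$(q,M)$ for its solution set. The problem is monotone if $v^TMv\ge0$ for all $v$, where $M$ need not be symmetric [6].

Applications to games and portfolio selection lead to the problem

$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in \mathrm{SOL}(q,M), \tag{1.1}$$

in which $\|x\|_0$ counts nonzero entries; see [4,16,17,20]. Solutions of the LCP are the zeros of the natural residual

$$\mathbf F_{\min}(x)=\min\{x,F(x)\}=x-[x-F(x)]_+ .$$

Shang, Zhang, Peng and Zhou [16] replaced (1.1) by the regularized model

$$\min_{x\in\mathbb R^n}\ f_\lambda(x):=\|\mathbf F_{\min}(x)\|_2^2+\lambda\|x\|_{1/2}^{1/2},\qquad \|x\|_{1/2}^{1/2}=\sum_i|x_i|^{1/2}, \tag{1.2}$$

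and treated it by a half thresholding projection (HTP) algorithm. Each HTP iteration evaluates $F$ once. Their experiments recover sparse solutions in a few dozen iterations for $n$ up to $10^4$, but their theory does not compare the support of the output with the optimum of (1.1). We ask for the best comparison that HTP, or any modification of it, could achieve in $T$ iterations.

To make the question precise, let $\mathcal P(n,s)$ be the class of monotone LCPs of order $n$ in which all entries of $M$ and $q$ lie in $[-1,1]$, and some solution $x^*$ has $\|x^*\|_0\le s$ and $\|x^*\|_1\le1$. An *$\epsilon$-solution* is a vector $x\ge0$ with $\|\mathbf F_{\min}(x)\|_\infty\le\epsilon$. A *query* submits a real vector $v$ and receives $Mv$ and $M^Tv$ exactly. A *$T$-query algorithm* knows $q$, makes at most $T\ge1$ adaptive queries, and may use randomness and arbitrary measurable computations. This covers all thresholding rules and all choices of step sizes and regularization parameters based on the information received. Reading a row or a column of $M$ is also a query.

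Let $k^*$ be the least $k$ such that some $T$-query algorithm finds an $\epsilon$-solution with at most $k$ nonzero entries, with probability at least $9/10$, on every instance of $\mathcal P(n,1)$. Put $\ell=\log(n/\epsilon)$. We show that there are absolute constants $c_0,C>0$ such that, for $0<\epsilon\le1/2$ and $C\ell^4\le T\le n$,

$$c_0\min\Big\{\frac1\epsilon,\ \frac{n}{T\log^2n}\Big\}\ \le\ k^*\ \le\ C\ell^2\min\Big\{\frac1\epsilon,\ \frac{\ell^3n}{T}\Big\}. \tag{1.3}$$

Thus, at accuracy $\epsilon=1/n$, the best product of query count and support size is $n$ up to logarithmic factors. In particular, guaranteeing a support of bounded size takes nearly as many queries as reading all of $M$.

Earlier work on (1.1) concerns relaxations and their exactness [4,17], or the convergence of particular methods [16,20]. Computational barriers for sparse least squares are studied in [11]. The lower bound in (1.3) needs no complexity assumption, and it applies when $s=1$, where the problem is easy once $M$ has been read.

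In the query model, nearly tight bounds for zero-sum games are given in [9,10], and randomized lower bounds in [19]. They measure the cost of finding any approximate solution, which is zero for our hard instances. The closest results that we know are the following three.

- Sun et al. [18] show that detecting an all-ones column takes $\Omega(n/\log n)$ products from the right, although one product from the left suffices.
- Maiti et al. [13] find a strict pure saddle point with $O(\log^2n)$ row and column queries.
- Assadi, Khanna and Li [1] show that the space needed for streaming set cover is inversely proportional to the approximation ratio, in a single pass.

Our lower bound allows products from both sides, full adaptivity, and approximation ratios that are almost linear in $n$.

Section 2 constructs the hard instances, and Sect. 3 proves the lower bounds for (1.1) and (1.2). Section 4 solves two subproblems by sketching. Section 5 combines them into an algorithm that gives the upper bound, and Sect. 6 concludes. Throughout, $e$ is the all-ones vector, logarithms are to base 2, and $|v|$ and $v^-=[-v]_+$ are taken componentwise.

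## 2 The hard family of LCPs

Let $n\ge2$ and $k,T\ge1$ be integers, let $\epsilon>0$, and suppose that

$$k\le c_0\min\Big\{\frac1\epsilon,\ \frac{n}{T\log^2 n}\Big\}, \tag{2.1}$$

where $c_0\le 1/24$ is a sufficiently small absolute constant. Set

$$t=\lceil 32\log n\rceil,\qquad p=400k,\qquad m=p\Big\lfloor\frac n{6p}\Big\rfloor,\qquad d=\Big\lfloor\frac n{3tp}\Big\rfloor-2 .$$

By (2.1), both $n$ and $n/(tp)$ exceed any prescribed constant when $c_0$ is small. Hence $m$ and $d$ are large, $T+1\le n$, and

$$\frac n{12}\le m\le\frac n6,\qquad d\ge \frac n{6tp},\qquad tp(d+2)\le \frac n3 . \tag{2.2}$$

Let $V$ be the disjoint union of sets $V_0,V_1,V_2$ of size $m$. A partition of $V$ into $p$ cells is *balanced* if every cell has $m/p$ elements in each of $V_0,V_1,V_2$. Given $t$ partitions, we regard their $tp$ cells as distinct and write $\Gamma(J)$ for the set of cells that meet $J\subseteq V$. We first need a balanced form of the usual random expander.

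**Lemma 2.1** *There are $t$ balanced partitions such that $|\Gamma(J)|\ge\frac{15}{16}t|J|$ whenever $|J|\le2k$.*

*Proof* Choose the partitions independently and uniformly. Fix $J$ of size $r\le2k$, and reveal one at a time the cell of each element of $J$ in each partition. At each of these $tr$ steps, the conditional probability of landing in a cell that was already hit is at most

$$\frac{rm/p}{m-r}\le\frac{2r}p\le\frac1{100}.$$

With $a=\lceil tr/16\rceil$, the probability of at least $a$ such repetitions is at most

$$\binom{tr}a100^{-a}\le(48/100)^a\le n^{-2r}.$$

There are at most $n^r$ sets of size $r$, and $\sum_{r\ge1}n^{-r}<1$. □

Fix these partitions. The next proof adapts the sorting argument that Berinde et al. [2] use for null spaces of expander matrices.

**Lemma 2.2** *Let $x\in\mathbb R^V_+$ and $\zeta\ge0$ satisfy*

$$x_j\le\zeta+\sum_{j'\in P\setminus\{j\}}x_{j'}\qquad\text{for every cell }P\text{ and every }j\in P. \tag{2.3}$$

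*Then the $k$ largest entries of $x$ sum to at most $k\zeta+\|x\|_1/4$.*

*Proof* Order $V$ by nonincreasing $x_j$, and split it into consecutive blocks $J_0,J_1,\dots$ of size $k$, the last possibly smaller. Let $\omega_j$ be the number of cells in $\Gamma(J_0)$ that contain $j$ but do not have $j$ as their first element. The first element of a cell in $\Gamma(J_0)$ lies in $J_0$. Summing (2.3) over these cells, with $j$ the first element, gives

$$\sum_{j\in J_0}(t-\omega_j)x_j\le tk\zeta+\sum_{j\in V}\omega_jx_j . \tag{2.4}$$

For an initial segment $J$ of $J_0$, we have $\sum_{j\in J}\omega_j=t|J|-|\Gamma(J)|\le t|J|/16$. Summation by parts yields

$$\sum_{j\in J_0}\omega_jx_j\le\frac t{16}\|x\|_1 .$$

For $i\ge1$, Lemma 2.1 gives

$$\sum_{j\in J_i}\omega_j\le t|J_0\cup J_i|-|\Gamma(J_0\cup J_i)|\le\frac{tk}8 .$$

Also $x_j\le\|x_{J_{i-1}}\|_1/k$ for $j\in J_i$. Thus $\sum_{j\notin J_0}\omega_jx_j\le t\|x\|_1/8$. Substituting both bounds into (2.4) proves the lemma. □

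We now define the instances. For $X,Y\in\{0,1\}^{V_0\times d}$, let

$$\mathrm{Tribes}(X,Y)=\bigwedge_{j\in V_0}\bigvee_{i=1}^d(X_{ji}\wedge Y_{ji}).$$

Attach to each $j\in V$ a vector $g^j\in\{-1,0,1\}^{d+2}$ by

$$g^j=\begin{cases}(1-X_{j1}-Y_{j1},\ \dots,\ 1-X_{jd}-Y_{jd},\ 1,\ 1),& j\in V_0,\\ (1,\dots,1,\ 1,\ -1),& j\in V_1,\\ (1,\dots,1,\ -1,\ 1),& j\in V_2.\end{cases}$$

Let $A^0$ have a column for each $j\in V$ and a row for each pair $(P,i)$, where $P$ is a cell and $1\le i\le d+2$. The corresponding entry is $g^j_i$ if $j\in P$, and zero otherwise. For a real matrix $Z$ of the same size, put

$$A=A^0+\frac1n ee^T+\frac1{n^2}Z,\qquad \bar A=\begin{pmatrix}A/2\\ e^T\end{pmatrix},\qquad M=\begin{pmatrix}0&-\bar A^T\\ \bar A&0\end{pmatrix}, \tag{2.5}$$

and $q=(0,\dots,0,-1)^T$. The order of $M$ is at most $n$ by (2.2), and we pad $M$ and $q$ with zeros to reach order $n$. Write a vector of this LCP as $z=(x,y)$ with $x\in\mathbb R^V$.

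Call $Z$ *bounded* if its entries lie in $[-n,n]$. In that case the entries of $A-A^0$ lie in $[0,2/n]$, and those of $M$ lie in $[-1,1]$. Call a vector $z$ *concentrated* if

$$\|z\|_0\le k\qquad\text{or}\qquad\|z\|_{1/2}^{1/2}<\sqrt k/2 .$$

**Lemma 2.3** *Let $Z$ be bounded. Then*

(i) *the vector $(e/(3m),0)$ solves* LCP$(q,M)$;

(ii) *if* $\mathrm{Tribes}(X,Y)=0$, *some unit coordinate vector solves* LCP$(q,M)$;

(iii) *if* $\mathrm{Tribes}(X,Y)=1$, *no $\epsilon$-solution is concentrated.*

*Proof* A vector $(x,0)$ is a solution whenever $x\ge0$, $A^0x\ge0$ and $e^Tx=1$. Since the cells are balanced, every row of $A^0$ sums to at least $m/p$. This gives (i). If $\mathrm{Tribes}(X,Y)=0$, then $g^j\ge0$ for some $j\in V_0$, and $x=e_j$ gives (ii).

For (iii), let $z=(x,y)$ be an $\epsilon$-solution. From $F(z)\ge-\epsilon e$ we obtain $\|x\|_1\ge1-\epsilon\ge1/2$ and

$$A^0x\ge-\zeta e,\qquad \zeta:=2\epsilon+\frac2n\|x\|_1 .$$

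Every $j\in V$ now has an index $i$ with $g^j_i=-1$. For a cell $P$ containing $j$, row $(P,i)$ therefore implies (2.3). By (2.1),

$$k\zeta\le(4k\epsilon+2k/n)\|x\|_1\le6c_0\|x\|_1\le\|x\|_1/4 .$$

By Lemma 2.2, the $k$ largest entries of $x$ sum to at most $\|x\|_1/2$. The other entries sum to at least $\|x\|_1/2$, and each is at most $\|x\|_1/(2k)$. Hence $\|z\|_0>k$ and

$$\|z\|_{1/2}^{1/2}\ge\frac{\|x\|_1/2}{\sqrt{\|x\|_1/(2k)}}=\sqrt{k\|x\|_1/2}\ge\sqrt k/2 .\qquad\square$$

## 3 Lower bounds for the sparse and regularized models

In a two-party protocol, one player knows $X$ and the other knows $Y$. They share a source of randomness, and the cost is the number of bits exchanged. The following result is due to Jayram, Kumar and Sivakumar [8]. It is stated for arbitrary fan-ins in [3, Theorem 1], and shared randomness changes the cost by only $O(\log(md))$ bits and a constant factor [14].

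**Lemma 3.1** [3,8] *There is an absolute $c>0$ such that, for all sufficiently large $m$ and $d$, every randomized protocol that computes* Tribes *with error at most $1/3$ on each input uses at least $cmd$ bits.*

Queries and answers are exact real vectors, so they cannot simply be transmitted. We use $Z$ to mask rounding errors. Gaussian noise and rounding serve related purposes in lower bounds for sparse recovery [15], and communication arguments for matrix–vector queries appear in [18].

**Theorem 3.2** *Assume* (2.1). *There is a family $\mathcal H\subset\mathcal P(n,1)$ with skew-symmetric matrices, depending only on $n$ and $k$, such that*

(i) *each instance has a unit coordinate vector as a solution, and one fixed vector solves all the instances;*

(ii) *for every $T$-query algorithm there is an instance in $\mathcal H$ on which, with probability greater than $9/10$, the output $z$ either fails to be an $\epsilon$-solution or satisfies both*

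$$\|z\|_0>k\qquad\text{and}\qquad\|z\|_{1/2}^{1/2}\ge\sqrt k/2 .$$

*Proof* Let $\mathcal H$ consist of the instances (2.5) with $Z$ bounded and $\mathrm{Tribes}(X,Y)=0$. Lemma 2.3 gives (i).

Suppose that some algorithm violates (ii). Add one query to evaluate $F$ at its output, and *accept* if the output is a concentrated $\epsilon$-solution. Fix $X,Y$, and let $Z$ have independent standard normal entries. For large $n$, the matrix $Z$ is bounded with probability at least $1-1/n$. The acceptance probability is therefore at least $1/10-1/n$ if $\mathrm{Tribes}(X,Y)=0$. By Lemma 2.3(iii), it is at most $1/n$ otherwise.

The answer to a query is determined by at most $n$ linear functionals of $A$. The test thus reads at most $n(T+1)\le n^2$ numbers $\langle U,A\rangle$, where $U$ is chosen adaptively and the inner product is the Frobenius one. Apply Gram–Schmidt and skip any functional in the span of the earlier ones. We may then assume that the matrices $U$ are orthonormal.

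Given the algorithm's random choices and the previous answers, the component of $Z$ orthogonal to the previous matrices $U$ is still standard normal. This follows by induction from rotational invariance. The next answer therefore has conditional law

$$N\big(\langle U,\ A^0+ee^T/n\rangle,\ n^{-4}\big). \tag{3.1}$$

Write $A^0+ee^T/n=A_X+A_Y$, where the first summand depends only on $X$, the second depends only on $Y$, and all entries lie in $[-2,2]$. The two players run the test with shared randomness. When it asks for $\langle U,A\rangle$, they exchange $\langle U,A_X\rangle$ and $\langle U,A_Y\rangle$, each rounded to the nearest multiple of $n^{-5}$. These numbers have absolute value at most $2n$, so this takes $O(\log n)$ bits. As the answer, they use the sum of the rounded numbers and a fresh shared $N(0,n^{-4})$ variable. Both players then know the next $U$.

For any given history, the simulated answer is normal with the variance in (3.1), and its mean is off by at most $n^{-5}$. The two laws have total variation distance at most $n^{-3}$. Coupling the answers step by step changes the acceptance probability by at most $n^2\cdot n^{-3}=1/n$.

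The protocol thus accepts with probability at least $1/10-2/n$ in one case, and at most $2/n$ in the other. A constant number of repetitions computes Tribes with error at most $1/3$, using $O(nT\log n)$ bits. By Lemma 3.1 and (2.2),

$$nT\log n\ge c'md\ge c''\frac{n^2}{k\log n},$$

where $c',c''>0$ do not depend on $c_0$. This contradicts (2.1) once $c_0<c''$. □

Passing to the regularized model does not remove the obstruction.

**Corollary 3.3** *Let $n\ge2$, $\rho\ge1$ and $0<\lambda\le n^{-4}$. Suppose that, on every instance of $\mathcal P(n,1)$, a $T$-query algorithm returns with probability at least $1/10$ a point $z\in\mathbb R^n$ with $f_\lambda(z)\le\rho\min f_\lambda$. Then*

$$T\ge\frac{c_0\,n}{5\rho^2\log^2n}.$$

*Proof* Otherwise (2.1) holds with $k=\lfloor4\rho^2\rfloor+1$ and $\epsilon=1/n$. In particular, $n\ge24$ and $\rho<\sqrt k/2\le\sqrt n$. On $\mathcal H$ we have $\min f_\lambda\le\lambda$, so a successful output satisfies

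$$\|z\|_{1/2}^{1/2}\le\rho<\sqrt k/2,\qquad\|\mathbf F_{\min}(z)\|_2\le\sqrt{\rho\lambda}\le n^{-7/4}.$$

Since $z^-\le|\mathbf F_{\min}(z)|$, we have $\|z^-\|_1\le n^{-5/4}$. Replacing $z$ by $[z]_+$ changes each entry of $z$ and of $F(z)$ by at most this amount. Hence $\|\mathbf F_{\min}([z]_+)\|_\infty\le2n^{-5/4}\le\epsilon$. So $[z]_+$ is a concentrated $\epsilon$-solution, contrary to Theorem 3.2. □

*Remark 3.1* The line search of HTP reuses a single value of $F$, so both results apply with $T$ equal to the number of iterations. They do not conflict with the experiments in [16], whose matrices are symmetric.

*Remark 3.2* Theorem 4.3(iii) of [16] assumes that the HTP step sizes are bounded away from zero, and Remark 4.2 there asks when this holds. It holds on no infinite run, so a convergence guarantee of this kind requires a change to the method. Indeed, in the notation of [16], the assumption gives $z^j-H_{\lambda_j}(z^j)=z^j-x^{j+1}\to0$ by their equation (4.7). For $\tau\ge0$, either $h_\lambda(\tau)=0$, or stationarity gives

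$$\tau-h_\lambda(\tau)=\frac{\lambda}{4\sqrt{h_\lambda(\tau)}}\ge\frac\lambda{4\sqrt\tau}.$$

As $\{z^j\}$ is bounded and $\lambda_j\ge\underline\lambda>0$, it follows that $z^j\to0$ and $x^j\to0$. Their theorem then gives $0\in\mathrm{SOL}(q,M)$, whereas HTP requires $q\ngeq0$.

## 4 Solution of two subproblems

We turn to the upper bound. The algorithm maintains a set of sparse candidates and finally outputs a convex combination of a few of them. Searching a list of all sparse candidates by elimination is also the approach of [13]. Here we need two operations, one to improve complementarity and one to prepare the candidates for sampling.

Fix an instance of $\mathcal P(n,s)$, with $n\ge 2$ and $1\le s\le n$, and let $0<\epsilon\le1/2$. Put

$$\delta=\Big(\frac\epsilon{600n}\Big)^2,\qquad\eta=\frac1{28},\qquad G(x)=F(x)+\delta e,$$

$$\mathcal U=\{u\in(\delta/s)\mathbb Z^n_+:\ \|u\|_0\le s,\ \|u\|_1\le1\}.$$

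Then $\log|\mathcal U|=O(s\ell)$, and $|G(u)|\le3e$ on $\mathcal U$. Rounding $x^*$ down gives $u^*\in\mathcal U$ with $\|u^*-x^*\|_1\le\delta$. Its support lies in that of $x^*$, and hence

$$G(u^*)\ge0,\qquad (u^*)^TG(u^*)\le2\delta . \tag{4.1}$$

Let $S\subseteq\mathcal U$, and let $B$ be a matrix with columns $B_u\in\mathbb R^n$ for $u\in S$. The pair $(S,B)$ is *admissible* if

- $u^*\in S$ and $B_{u^*}\ge0$;
- $|B_u|\le3e$ for all $u\in S$;
- each vector $G(u)-B_u$ is nonnegative and known to the algorithm.

Since $G$ is affine, a product with $B$ or $B^T$ costs one query. For a fixed normalizing integer $N\ge|S|$, define

$$\sigma(S)=\frac1N\sum_{u\in S}u,\qquad a(S,B)=\frac1N\sum_{u\in S}|B_u|,\qquad\nu(S,B)=\frac1N\sum_{u\in S}B_u^- .$$

We use two standard linear sketches.

**Lemma 4.1** [5,7] *Let $v\in\mathbb R^D$ and $0<\gamma<1/2$. Each of the following can be computed, with failure probability at most $\gamma$, from random linear functionals of $v$ whose distribution does not depend on $v$:*

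(a) *$\|v\|_1$ within any fixed relative error, from $O(\log(1/\gamma))$ functionals;*

(b) *for an integer $h\ge1$, a vector $\hat v$ with $\|\hat v-v\|_\infty\le\|v\|_1/h$, from $O(h\log(D/\gamma))$ functionals.*

One query applies a functional to all rows of $B$, or to all columns of $\mathrm{Diag}(y)B$ for a known vector $y$. The algorithm in Sect. 5 uses $O(s\ell^3)$ sketches. Each has fresh randomness and is applied to at most $|\mathcal U|+n$ vectors. We can therefore choose $\gamma$ with $\log(1/\gamma)=O(s\ell)$ so that all estimates are correct with probability at least $0.99$. In this section we assume that they are.

For $y\ge0$, the operation of *filtering by $y$* is as follows. For all $u\in S$, compute $y^TB_u$ and an estimate $m_u$ of $y^T|B_u|$ with relative error $\eta/2$. Keep $u$ only if $m_u\le(1+\eta/2)y^TB_u$. This takes $O(s\ell)$ queries and keeps $u^*$. Since $B_u=|B_u|-2B_u^-$, every survivor satisfies

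$$y^TB_u^-\le\frac\eta2\,y^T|B_u| . \tag{4.2}$$

The first operation works with $B_u=G(u)$. In this case we omit $B$ from the notation and put $\Phi(S)=\sigma(S)^Ta(S)$, so that $0\le\Phi(S)\le3$.

**Lemma 4.2** *If $u^*\in S$, then $O(s\ell)$ queries produce $S''\subseteq S$ with $u^*\in S''$ and*

$$\Phi(S'')\le\tfrac34\Phi(S)+\delta .$$

*Proof* Filter by $\sigma(S)$ to obtain $S'$. By (4.2),

$$\sigma(S)^T\nu(S')\le\frac\eta2\Phi(S). \tag{4.3}$$

Let $\bar x$ be the mean of $S'$. One query determines the set

$$S''=\{u\in S':\ u^TG(\bar x)+\bar x^TG(u)\le\bar x^TG(\bar x)+2\delta\}.$$

Monotonicity gives $(u^*-\bar x)^T(G(u^*)-G(\bar x))\ge0$, so $u^*\in S''$ by (4.1).

Write $\bar G=a-2\nu$, so that $\bar G(S')=|S'|G(\bar x)/N$. Sum the inequalities defining $S''$ and multiply by $|S'|/N^2$. This gives

$$\sigma(S'')^T\bar G(S')+\sigma(S')^T\bar G(S'')\le\frac{|S''|}{|S'|}\sigma(S')^T\bar G(S')+2\delta\le\Phi(S)+2\delta .$$

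The vectors $\sigma,a,\nu$ are nonnegative and increase with the set. The left side is therefore at least $2\Phi(S'')-4\sigma(S)^T\nu(S')$. By (4.3), we get $\Phi(S'')\le(\frac12+\eta)\Phi(S)+\delta$. □

The second operation deletes columns with large negative entries and subtracts a soft thresholded estimate from large positive entries. The subtraction keeps $B_{u^*}$ nonnegative, and any lower bound on a nonnegative combination of the new columns remains valid for $G$.

**Lemma 4.3** *Let $(S,B)$ be admissible, let $a=a(S,B)$, and let $h\ge1$ be an integer. With $O(s\ell(h+\ell))$ queries one can find an admissible pair $(S',B')$ with $S'\subseteq S$, a vector $b$, and numbers $\rho_u\ge0$ for $u\in S'$, such that*

(i) $a+\frac\epsilon3e\le b\le2(a+\frac\epsilon3e)$;

(ii) $a(S',B')\le a$ *and* $\nu(S',B')\le3\eta b$;

(iii) $|B'_u|\le\rho_ub$ *for all $u\in S'$, and* $\frac1N\sum_{u\in S'}\rho_u\le\min\{4n/h,\ 9/\epsilon\}$.

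*Proof* Applying Lemma 4.1(a) to the rows of $B$ gives $b$ as in (i).

Next we reduce the negative mass in every row. Let $\nu$ refer to the current set of survivors. Start with $I=\{1,\dots,n\}$, and repeat the following while $I\ne\emptyset$. Filter by $y=\sum_{i\in I}e_i/b_i$. By (4.2) and $a\le b$,

$$\sum_{i\in I}\frac{\nu_i}{b_i}\le\frac\eta2|I|,$$

so at most half of the indices in $I$ have $\nu_i>\eta b_i$. From the exact row sums and Lemma 4.1(a), estimate each $\nu_i$ within $\eta b_i$. Retain in $I$ only the indices whose estimate exceeds $2\eta b_i$.

Each pass at least halves $|I|$. An index that leaves $I$ has $\nu_i\le3\eta b_i$, and later deletions preserve this. After at most $\log n+1$ passes, we have $\nu\le3\eta b$.

For each surviving $u$, use Lemma 4.1 on $\mathrm{Diag}(b)^{-1}B_u$ to find $\tau_u$ and $\hat B_u$ with

$$\sum_i\frac{|B_{iu}|}{b_i}\le\tau_u\le2\sum_i\frac{|B_{iu}|}{b_i},\qquad|\hat B_{iu}-B_{iu}|\le\theta_{iu}:=\frac{b_i\tau_u}h .$$

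Delete $u$ if $\hat B_{iu}<-\theta_{iu}$ for some $i$. This keeps $u^*$. On the remaining set $S'$, put

$$B'_{iu}=B_{iu}-[\hat B_{iu}-\theta_{iu}]_+ .$$

If $\hat B_{iu}>\theta_{iu}$, then $0\le B'_{iu}\le\min\{B_{iu},2\theta_{iu}\}$. Otherwise $|\hat B_{iu}|\le\theta_{iu}$, so the entry is unchanged and has absolute value at most $2\theta_{iu}$. In both cases the negative part is unchanged, and

$$|B'_{iu}|\le\min\{|B_{iu}|,\ 2\theta_{iu}\}.$$

Thus $(S',B')$ is admissible and (ii) holds.

Finally take $\rho_u=\min\{2\tau_u/h,\ 9/\epsilon\}$. Since $|B'_{iu}|\le3$ and $b_i\ge\epsilon/3$, we have $|B'_u|\le\rho_ub$. Also $\frac1N\sum_u\tau_u\le2\sum_ia_i/b_i\le2n$, which gives (iii). The passes use $O(s\ell\log n)$ queries, and the other sketches use $O(s\ell h)$. □

## 5 Algorithm and complexity

The two operations give the following sketch, threshold and sample (STS) algorithm. Sampling is the classical way to obtain strategies of small support [12]. Here samples from successive rounds receive geometrically increasing weights, so that the slack of one round covers the errors of the next. Below, $C_1$ is a sufficiently large absolute constant.

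---

**STS Algorithm**

**Input:** $q$, $s$, $\epsilon$, an integer $1\le h\le n$, and query access to $M$.

**Step 0.** Set $S=\mathcal U$ and $L=\lceil3\log(3/\delta)\rceil$.

**Step 1.** Set $N=|S|$. Apply Lemma 4.2 $L$ times and call the result $S_0$. Let $B^0_u=G(u)$.

**Step 2.** For $j=1,\dots,L$, apply Lemma 4.3 to $(S_{j-1},B^{j-1})$, obtaining $(S_j,B^j)$, $b^j$ and $\rho^j$. If $|S_L|<N/2$, set $S=S_L$ and return to Step 1.

**Step 3.** Independently for $1\le j\le L$ and $u\in S_j$, let

$$\pi^j_u=\min\Big\{1,\ \frac{C_1\ell(1+\rho^j_u)}N\Big\},\qquad w^j_u=\begin{cases}1/(N\pi^j_u)&\text{with probability }\pi^j_u,\\0&\text{otherwise.}\end{cases}$$

Put $w^j_u=0$ for $u\notin S_j$.

**Output:** $x=W^{-1}\sum_uw_uu$, where $w=\sum_{j=1}^L2^{j-L-1}w^j$ and $W=\sum_uw_u$.

---

If a step is undefined, or if the next query would exceed the budget $T$, the algorithm outputs zero.

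**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, $\ell=\log(n/\epsilon)$ and $Cs^2\ell^4\le T\le n$. For a suitable $h$, the STS algorithm makes at most $T$ queries. On every instance of $\mathcal P(n,s)$, with probability at least $9/10$,*

(i) *the output $x$ is an $\epsilon$-solution with $\|x\|_1\le1$;*

(ii) *$\|x\|_0\le K$ and $\|x\|_{1/2}^{1/2}\le\sqrt K$, where*

$$K=Cs\ell^2\min\Big\{\frac1\epsilon,\ \frac{s^2\ell^3n}T\Big\}.$$

*Proof* Suppose that all sketches are correct. Every return to Step 1 at least halves $|S|$, and $u^*$ is never deleted. There are thus at most $\log|\mathcal U|=O(s\ell)$ returns. Since $L=O(\ell)$, the number of queries is at most $C_2s^2\ell^3(h+\ell)$ for an absolute $C_2\ge1$. Take $C\ge2C_2$ and

$$h=\Big\lfloor\frac T{2C_2s^2\ell^3}\Big\rfloor .$$

Then $1\le h\le n$, and the budget is respected. Condition on such a run up to Step 3. Write $a^j=a(S_j,B^j)$ and $\nu^j=\nu(S_j,B^j)$, and note that $N/2\le|S_j|\le N$.

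(i) Fix $j$ and a row $i$, and consider the independent variables $\xi_u=w^j_uB^j_{iu}/b^j_i$. If $\pi^j_u=1$, then $\xi_u$ is constant. Otherwise Lemma 4.3(iii) gives $|\xi_u|\le1/(C_1\ell)$. Moreover,

$$\sum_u\mathbb E|\xi_u|=a^j_i/b^j_i\le1,$$

so the variance of $\sum_u\xi_u$ is at most $1/(C_1\ell)$. By Bernstein's inequality, this sum differs from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2C_1\ell/3)$. The same argument applies to $\xi_u=w^j_u$.

For large $C_1$, a union bound shows that, with probability at least $0.99$, all $j$ satisfy

$$B^jw^j\ge a^j-2\nu^j-\eta b^j,\qquad\sum_uw^j_u\ge\frac12-\eta . \tag{5.1}$$

In particular, $W\ge(1-2^{-L})(\frac12-\eta)\ge2/5$. Admissibility, (5.1) and Lemma 4.3 give

$$\sum_uw^j_uG(u)\ \ge\ a^j-7\eta b^j\ \ge\ a^j-\frac12a^{j-1}-\frac\epsilon6e .$$

Multiply by $2^{j-L-1}$ and sum over $j$. The intermediate terms cancel, leaving

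$$W\,G(x)\ \ge\ \frac12a^L-2^{-L-1}a^0-\frac\epsilon6e\ \ge\ -\Big(\delta+\frac\epsilon6\Big)e .$$

Consequently,

$$F(x)\ge-\Big(\frac72\delta+\frac5{12}\epsilon\Big)e\ge-\epsilon e . \tag{5.2}$$

It remains to bound $\min\{x_i,F_i(x)\}$ from above. By Lemma 4.2,

$$\sigma(S_0)^Ta^0=\Phi(S_0)\le3(3/4)^L+4\delta\le5\delta .$$

Hence $\min\{\sigma_i(S_0),a^0_i\}\le\sqrt{5\delta}$ for each $i$. The weights vanish outside $S_0$ and satisfy $\mathbb Ew_u\le1/N$, so

$$\mathbb E\sum_{i=1}^n\min\Big\{\sum_uw_uu_i,\ \sum_uw_u|G_i(u)|\Big\}\le n\sqrt{5\delta}.$$

By Markov's inequality, the sum is at most $100n\sqrt{5\delta}$ with probability at least $0.99$. Using $W\ge2/5$ and $F\le G$, we obtain

$$\min\{x_i,F_i(x)\}\le250n\sqrt{5\delta}\le\epsilon\qquad\text{for all }i. \tag{5.3}$$

As $x$ is a convex combination of points of $\mathcal U$, we have $x\ge0$ and $\|x\|_1\le1$. Together with (5.2) and (5.3), this proves (i).

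(ii) By Lemma 4.3(iii), the expected number of sampled candidates is at most

$$\sum_{j,u}\pi^j_u\le LC_1\ell\,\big(1+\min\{4n/h,\ 9/\epsilon\}\big).$$

With probability at least $0.99$, the actual number is at most 100 times this bound. Each candidate has at most $s$ nonzero entries, and $h\ge T/(4C_2s^2\ell^3)$. Thus $\|x\|_0\le K$ for large $C$. The Cauchy–Schwarz inequality gives $\|x\|_{1/2}^{1/2}\le\sqrt{\|x\|_0\|x\|_1}\le\sqrt K$.

The four failure probabilities sum to at most $0.04$. □

*Remark 5.1* Theorems 3.2 and 5.1 with $s=1$ give (1.3). Since $\mathcal P(n,1)\subseteq\mathcal P(n,s)$, they also determine the best guarantees on $\mathcal P(n,s)$, in the range of Theorem 5.1 and up to factors polynomial in $s\ell$. These guarantees are $\min\{1/\epsilon,n/T\}$ for $\|x\|_0$ and its square root for $\|x\|_{1/2}^{1/2}$.

*Remark 5.2* The STS algorithm lists $\mathcal U$ and therefore takes $(n/\epsilon)^{O(s)}$ arithmetic operations. Its purpose is to show that the lower bound is nearly sharp. We do not propose it as a practical replacement for HTP.

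## 6 Conclusions

For normalized monotone LCPs with a one-sparse solution, and for $C\log^4(n/\epsilon)\le T\le n$, the smallest support that $T$ matrix–vector queries can guarantee at residual $\epsilon\le1/2$ is $\min\{1/\epsilon,n/T\}$, up to powers of $\log(n/\epsilon)$. The lower bound holds even when an exact dense solution is supplied, and it extends to the $\ell_{1/2}$ regularized model for $\lambda\le n^{-4}$. A dimension-independent bound on both the iteration count and the support of a thresholding projection method at accuracy $1/n$ therefore requires further assumptions on $M$.

The exact logarithmic factors and the dependence on $s$ remain open. Our lower bound uses skew-symmetric matrices, and it makes no claim about the symmetric positive semidefinite subclass.
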